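\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\RePart}{\operatorname{Re}}

\title[Normed pairs in the Cayley--Dickson tower]{Normed pairs of subspaces in
the real Cayley--Dickson tower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 17A75; Secondary 11E25, 15A69, 46B09}
\keywords{Cayley--Dickson algebras, sums of squares, normed bilinear maps,
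tensor nuclear norm, distortion}

\begin{document}

\begin{abstract}
The Euclidean norm on the standard real Cayley--Dickson algebra $A_n$ of
dimension $N:=2^n$ is multiplicative only for $n\le3$. This paper determines how
much of the composition law survives on subspaces. If $|xy|=|x||y|$ for all $x$
in a subspace of dimension $r$ and all $y$ in a subspace of dimension
$s\ge\sqrt N$, then $rs\le(1+o(1))N\log_2s$. The bound is asymptotically attained
when $s$ is a power of two or $s=o(N)$. In particular, the largest possible
common dimension of the two subspaces is $(1+o(1))\sqrt{\frac12N\log_2N}$. For
$r\le s\le c_0N$, with $c_0>0$ an absolute constant, the least distortion of the
product on a pair of subspaces of dimensions $r$ and $s$ is also determined up to
a constant factor. The sharp bound comes from a randomized form of the recursion
behind Lemley's quasilinear multiplication algorithm.
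\end{abstract}

\maketitle

\section{Introduction}

Repeated Cayley--Dickson doubling of $\R$, with every parameter equal to $-1$,
gives Euclidean algebras $A_n$ of dimension $N:=2^n$. Through the octonions $A_3$
they satisfy the composition law $|xy|=|x||y|$. For $n\ge4$, the ratio
$|xy|/(|x||y|)$ can be as small as $0$ and as large as $\sqrt{N/8}$
\cite[Corollary~4.8 and Theorem~8.3]{BCDI09}. The law may nevertheless hold when
the operands are confined to subspaces. Call a pair of subspaces
$U,W\subseteq A_n$ \emph{normed} if
\[
|xy|=|x||y|\qquad(x\in U,\ y\in W)\,.
\]
The question considered here is how large a normed pair can be.

A normed pair of dimensions $(r,s)$ expresses the product of a sum of $r$ squares
and a sum of $s$ squares as a sum of $N$ squares of bilinear forms. It thus gives
a formula of size $[r,s,N]$ in the sense of Hurwitz's problem. Restricting the
Cayley--Dickson product is a traditional way to find such formulas
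\cite{Adem75,Shapiro00}, and the same method has been applied to other twisted
group algebras \cite{Yuzvinsky81,LMO11}. Moreno studies normed elements and
subsets of $A_n$ and describes the alternative elements, which govern the
boundary case $W=A_n$ \cite{Moreno04}; see also \cite{KY97}.

Away from that boundary, the published restrictions known to the author are those
valid for sums-of-squares formulas in general. For a formula of size $[r,r,N]$,
the topological obstructions give lower bounds on $N$ that are linear in $r$
\cite{Shapiro00}. Hrube\v s, Wigderson, and Yehudayoff prove $N=\Omega(r^{6/5})$
for integer coefficients \cite{HWY13}, which covers subspaces spanned by standard
basis vectors. Over $\C$, formulas with $N=O(r^{1.62})$ exist \cite{Hrubes24},
and the exponent has since been lowered to $\sqrt2+o(1)$
\cite[Theorem~35]{RingCSP26}. To the author's knowledge, the growth of normed
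pairs along the tower has not been investigated.

The starting point is Lemley's algorithm for multiplying in $A_n$ with
$O(N\log N)$ operations \cite{Lemley26}. It reduces the alternating product to
two half-size products with complex coefficients, using a structure that Lemley
traces to Brown and Hopkins. A related orthogonal splitting appears in
\cite{BCDI07}. These recursive formulas are taken from that work. The new
observation is that a short formula for the product limits the size of a normed
pair, and that a suitably randomized formula gives the exact asymptotic limit.

Let $r_n(s)$ be the largest $r$ for which $A_n$ contains a normed pair of
dimensions $(r,s)$. Conjugation interchanges the two dimensions. Logarithms are
taken to base $2$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\sqrt N\le s\le N$. In the standard real algebra $A_n$,
\begin{equation}\label{eq:main-upper}
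r_n(s)\le\frac Ns\Bigl(\sqrt{\log s}+19\Bigr)^2\,.
\end{equation}
As $n\to\infty$, if $s$ is a power of two or if $N/s\to\infty$, then
\begin{equation}\label{eq:main-asymptotic}
r_n(s)=(1+o(1))\,\frac Ns\log s\,.
\end{equation}
The largest $r$ for which $A_n$ contains a normed pair of dimensions $(r,r)$ is
\[
(1+o(1))\sqrt{\tfrac12N\log N}\,.
\]
\end{theorem}

The upper bound applies to arbitrary real subspaces. It shows that a formula of
size $[r,r,N]$ obtained by restriction from $A_n$ must have
$N\ge(1-o(1))r^2/\log r$. The leading constant also has a consequence. When $s$
is a power of two, the Hurwitz--Radon theorem gives a formula of size
$[2\log s,s,s]$, and adding $N/s$ copies gives one of size $[2(N/s)\log s,s,N]$.
For $s\ge\sqrt N$, the best restriction of the Cayley--Dickson product therefore
achieves asymptotically one half of this classical construction.

The same scale governs approximate composition. For nonzero subspaces $U$ and
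$W$, let $\kappa_+$ and $\kappa_-$ be the maximum and minimum of $|xy|$ over unit
vectors $x\in U$ and $y\in W$. The \emph{distortion} of the pair is
$\kappa_+/\kappa_-$, taken to be infinite if $\kappa_-=0$. Let $\Delta_n(r,s)$ be
the infimum of the distortion over pairs of dimensions $(r,s)$.

\begin{theorem}\label{thm:distortion}
There are absolute constants $c_0,C_0>0$ such that, for $1\le r\le s\le c_0N$,
\[
\frac1{C_0}\max\Bigl\{1,\frac{rs}{N\log(N/r)}\Bigr\}
\le\Delta_n(r,s)^2
\le C_0\max\Bigl\{1,\frac{rs}{N\log(N/r)}\Bigr\}\,.
\]
\end{theorem}

Thus, allowing any fixed distortion leaves the largest common dimension at order
$\sqrt{N\log N}$.

Section~\ref{sec:trilinear} puts the two-call recursion in trilinear form, and
Section~\ref{sec:random} derives its randomized version. Section~\ref{sec:upper}
bounds the size of normed pairs, and Section~\ref{sec:constructions} constructs
pairs that meet the bound. Section~\ref{sec:distortion} proves
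Theorem~\ref{thm:distortion}, and Section~\ref{sec:outlook} records the questions
left open.

\section{The trilinear form of Cayley--Dickson multiplication}
\label{sec:trilinear}

Set $A_0:=\R$ and $A_m:=A_{m-1}\oplus A_{m-1}$, with
\[
\overline{(a,b)}:=(\bar a,-b)\,,\qquad
(a,b)(c,d):=(ac-\bar d\,b,\;da+b\bar c)\,.
\]
The standard basis $e_0=1,e_1,\ldots,e_{2^m-1}$ is orthonormal, and
$e_pe_q=\pm e_{p\oplus q}$, where $\oplus$ is addition of binary digits modulo
$2$. Conjugation is an isometry that reverses products, and
\begin{equation}\label{eq:adjoint}
\langle xy,z\rangle=\langle y,\bar xz\rangle=\langle x,z\bar y\rangle
\end{equation}
by \cite[Lemma~3.4]{BDI08}. On the imaginary subspace $V_m:=e_0^\perp$, one has
$uv=-\langle u,v\rangle+u\times v$, where $u\times v:=(uv-vu)/2\in V_m$.

Let $V_m^\C:=V_m\otimes_\R\C$, and write $\iota$ for the imaginary unit of the
coefficient field. The product $\times$ and the inner product extend
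$\C$-bilinearly, and the latter extension is written $X\cdot Y$. The Hermitian
norm is written $|X|$, and $X^*$ denotes complex conjugation of the coefficients.

For $m\ge1$, write $X\in V_m^\C$ as $(X_0,\gamma_X+X_1)$, with
$X_0,X_1\in V_{m-1}^\C$ and $\gamma_X\in\C$, and put
\[
X_\pm:=\frac{X_0\pm\iota X_1}{\sqrt2}\,.
\]
The map $X\mapsto(X_+,\gamma_X,X_-)$ is unitary, and
\begin{equation}\label{eq:dot}
X\cdot Y=X_+\cdot Y_-+X_-\cdot Y_++\gamma_X\gamma_Y\,.
\end{equation}

\begin{definition}
For $p\ge1$, the \emph{level} of $e_p$ is the largest $j$ such that $2^j$ divides
$p$. Let $\Pi_j$ denote the coordinate projection onto the basis vectors of level
$j$.
\end{definition}

In $V_m^\C$ there are $2^{m-1-j}$ basis vectors of level $j$ for $0\le j<m$. The
only coordinate of level $m-1$ is $\gamma_X$, and $(\Pi_jX)_\pm=\Pi_j(X_\pm)$ for
$j<m-1$. Define
\begin{equation}\label{eq:omega}
\begin{aligned}
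\varphi_m(X,Y,Z)&:=(X\times Y)\cdot Z\,,\\
\omega_m(Y,Z)&:=Y_1\cdot Z_0-Y_0\cdot Z_1
=\iota\,(Y_-\cdot Z_+-Y_+\cdot Z_-)\,.
\end{aligned}
\end{equation}

\begin{proposition}[Trilinear two-call formula]\label{prop:two-call}
For $m\ge1$ and $X,Y,Z\in V_m^\C$,
\begin{equation}\label{eq:two-call}
\begin{aligned}
\varphi_m(X,Y,Z)={}&\sqrt2\sum_\pm\varphi_{m-1}(X_\pm,Y_\pm,Z_\pm)\\
&+\gamma_X\omega_m(Y,Z)+\gamma_Y\omega_m(Z,X)+\gamma_Z\omega_m(X,Y)\,.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
For $m=1$, both sides vanish. For $m\ge2$, \cite[Proposition~3.1]{Lemley26} with
parameter $-1$ gives the two components of $X\times Y$ as
\begin{gather*}
X_0\times Y_0-X_1\times Y_1-\gamma_YX_1+\gamma_XY_1\,,\\
(X_1\cdot Y_0-X_0\cdot Y_1)+\gamma_YX_0-\gamma_XY_0
-X_0\times Y_1-X_1\times Y_0\,.
\end{gather*}
After pairing with $Z$, the terms containing $\gamma_X$, $\gamma_Y$, or
$\gamma_Z$ form the second line of \eqref{eq:two-call}. The remaining four terms
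sum to
\begin{equation}\label{eq:four-terms}
\frac12\sum_\pm\varphi_{m-1}
(X_0\pm\iota X_1,\;Y_0\pm\iota Y_1,\;Z_0\pm\iota Z_1)\,,
\end{equation}
which is the first line.
\end{proof}

It is convenient to keep only one of the three nonrecursive terms. Put
$\Psi_0:=0$ and
\begin{equation}\label{eq:Psi}
\Psi_m(X,Y,Z):=\sqrt2\sum_\pm\Psi_{m-1}(X_\pm,Y_\pm,Z_\pm)
+\gamma_X\omega_m(Y,Z)\,.
\end{equation}
Induction on $m$, using Proposition~\ref{prop:two-call} and the orthogonality of
distinct levels, gives
\begin{align}
\varphi_m(X,Y,Z)&=\Psi_m(X,Y,Z)+\Psi_m(Y,Z,X)+\Psi_m(Z,X,Y)\,,
\label{eq:cyclic}\\
\Psi_m(X,Y,Z)&=\sum_k\Psi_m(X,\Pi_kY,\Pi_kZ)\,.\label{eq:levels}
\end{align}

To return to the real algebra, fix $n\ge2$ and put
$\tau(x,y,z):=\langle xy,z\rangle$ on $A_n$. Let $x^\circ$ be obtained from $x$
by setting the coordinates of $e_0$ and $e_{N/2}$ to zero. Write
$x^\circ=(X_0,X_1)$ with $X_0,X_1\in V_{n-1}$, and put
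$\hat x:=X_0+\iota X_1\in V_{n-1}^\C$. Then $|\Pi_j\hat x|=|\Pi_jx|$ for
$0\le j\le n-2$, and \eqref{eq:four-terms} gives
\begin{equation}\label{eq:real-form}
\tau(x^\circ,y^\circ,z^\circ)=\RePart\varphi_{n-1}(\hat x,\hat y,\hat z)\,.
\end{equation}

\section{A randomized recursion}
\label{sec:random}

The next result writes $\Psi_m$ as the average of a single product of three
linear forms with prescribed second moments. One of the two recursive branches is
selected at random. The nonrecursive term is then recovered by placing conjugate
copies of two of the linear forms in the other branch.

\begin{theorem}[Random product formula]\label{thm:random}
Let $m\ge1$, and let $t=(t_0,\ldots,t_{m-1})$ have positive entries. There are a
number $M>0$ with $2M^2\le\|t\|_1+\|t\|_2$ and random vectors $a,b,c\in V_m^\C$,
taking finitely many values, with the following properties.
\begin{enumerate}
\item[\textup{(1)}] For all $X,Y,Z$,
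$\Psi_m(X,Y,Z)=\E\bigl[(a\cdot X)(b\cdot Y)(c\cdot Z)\bigr]$.
\item[\textup{(2)}] For all $X$,
\[
\E|a\cdot X|^2=\sum_j\frac{|\Pi_jX|^2}{t_j}\,,\qquad
\E|b\cdot X|^2=\E|c\cdot X|^2=M|X|^2\,.
\]
\item[\textup{(3)}] The norms of $\Pi_ja$, $\Pi_jb$, and $\Pi_jc$ are not random.
\end{enumerate}
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{eq:M}
M_0:=\tfrac12\sqrt{\|t\|_2}\,,\qquad M_{k+1}:=M_k+\frac{t_k}{4M_k}\,,\qquad
M:=M_m\,.
\end{equation}
The sequence increases, so $M_{k+1}^2\le M_k^2+t_k/2+t_k^2/(16M_0^2)$. Summing
over $k$ gives $M^2\le(\|t\|_1+\|t\|_2)/2$.

For $0\le k\le m$, vectors satisfying (1)--(3) in $V_k^\C$, with $M_k$ in place
of $M$, are constructed by induction. The case $k=0$ is trivial because
$V_0^\C=0$. Suppose that $a,b,c\in V_k^\C$ have been constructed. Choose a
uniform sign $\varepsilon$ and uniform fourth roots of unity $g,g',g''$,
independently of one another and of $(a,b,c)$. Put $\theta:=\sqrt{t_k}/(2M_k)$,
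and define $a',b',c'\in V_{k+1}^\C$ by
\[
\begin{aligned}
a'\cdot X&:=\sqrt2\,a\cdot X_\varepsilon+t_k^{-1/2}g\,\gamma_X\,,\\
b'\cdot Y&:=\sqrt2\,\bigl(b\cdot Y_\varepsilon
 +\iota\varepsilon\theta g^{-1}\,c^*\cdot Y_{-\varepsilon}\bigr)
 +M_{k+1}^{1/2}\,g'\gamma_Y\,,\\
c'\cdot Z&:=\sqrt2\,\bigl(c\cdot Z_\varepsilon
 -\iota\varepsilon\theta g^{-1}\,b^*\cdot Z_{-\varepsilon}\bigr)
 +M_{k+1}^{1/2}\,g''\gamma_Z\,.
\end{aligned}
\]

\emph{Proof of (1).} Multiply the three forms. Averaging over $g'$ and $g''$
removes every term containing $\gamma_Y$ or $\gamma_Z$. The other terms have
degree between $-2$ and $1$ in $g$, and only those of degree zero survive
averaging over $g$. Their sum is
\[
\begin{aligned}
&2\sqrt2\,(a\cdot X_\varepsilon)(b\cdot Y_\varepsilon)(c\cdot Z_\varepsilon)\\
&\quad+2t_k^{-1/2}\theta\,\iota\varepsilon\,\gamma_X
\bigl[(c^*\cdot Y_{-\varepsilon})(c\cdot Z_\varepsilon)
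-(b\cdot Y_\varepsilon)(b^*\cdot Z_{-\varepsilon})\bigr]\,.
\end{aligned}
\]
Polarizing (2) gives $\E[(b\cdot P)(b^*\cdot Q)]=M_k\,P\cdot Q$ for
$P,Q\in V_k^\C$, and the same identity holds for $c$. Since
$2t_k^{-1/2}\theta M_k=1$, the average over $(a,b,c)$ is
\[
2\sqrt2\,\Psi_k(X_\varepsilon,Y_\varepsilon,Z_\varepsilon)
+\gamma_X\,\iota\varepsilon\,
(Y_{-\varepsilon}\cdot Z_\varepsilon-Y_\varepsilon\cdot Z_{-\varepsilon})\,.
\]
By \eqref{eq:omega}, the second term is $\gamma_X\omega_{k+1}(Y,Z)$ for either
sign. Averaging over $\varepsilon$ now gives \eqref{eq:Psi}.

\emph{Proof of (2).} The random phases remove all cross terms from the squared
absolute values. Hence
\[
\begin{aligned}
\E|a'\cdot X|^2&=\sum_{j<k}\frac{|\Pi_jX_+|^2+|\Pi_jX_-|^2}{t_j}
+\frac{|\gamma_X|^2}{t_k}\,,\\
\E|b'\cdot X|^2&=M_k(1+\theta^2)\bigl(|X_+|^2+|X_-|^2\bigr)
+M_{k+1}|\gamma_X|^2\,.
\end{aligned}
\]
The formula for $c'$ is the same as that for $b'$. Since
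$M_k(1+\theta^2)=M_{k+1}$, these are the required second moments.

\emph{Proof of (3).} The coordinates $(X_+,\gamma_X,X_-)$ are unitary and respect
levels. For $j<k$, it follows that
\[
|\Pi_ja'|^2=2|\Pi_ja|^2\,,\qquad
|\Pi_jb'|^2=2|\Pi_jb|^2+2\theta^2|\Pi_jc|^2\,,
\]
and symmetrically for $c'$. At level $k$, the squared norms are $t_k^{-1}$,
$M_{k+1}$, and $M_{k+1}$.
\end{proof}

Two consequences will be used. Summing (2) over the basis vectors of level $j$
and applying (3) gives
\begin{equation}\label{eq:level-norms}
|\Pi_ja|^2=\frac{2^{m-1-j}}{t_j}\,,\qquad
|\Pi_jb|^2=|\Pi_jc|^2=2^{m-1-j}M\,.
\end{equation}
The bound on $M$ and the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:M-bound}
\sqrt2\,M\sqrt{\|t\|_1}\le\|t\|_1+\tfrac12\|t\|_2\,.
\end{equation}

\begin{remark}[Origin of the weights]
The recursion \eqref{eq:M} was suggested by the arcsine law for monotone Fock
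space \cite{Muraki97}. No result from that theory is used.
\end{remark}

\section{Upper bounds for normed pairs}
\label{sec:upper}

Fix nonzero subspaces $U,W\subseteq A_n$, with orthonormal bases $u_1,\ldots,u_r$
and $w_1,\ldots,w_s$. For a real trilinear form $\psi$ on $A_n$, put
\[
\Lambda(\psi):=\sum_{i=1}^r\sum_{l=1}^s\psi(u_i,w_l,u_iw_l)\,.
\]
Then $\Lambda(\tau)=\sum_{i,l}|u_iw_l|^2$, which equals $rs$ for a normed pair.
It will be bounded by splitting $\tau$ into products of linear forms. This is the
usual duality between the spectral and nuclear norms of a tensor; the role of the
nuclear norm for bilinear algorithms is discussed in \cite{DaiLim23}.

For a real-linear map $f\colon A_n\to\C$, put $\|f\|_U^2:=\sum_i|f(u_i)|^2$.
Define $\|f\|_W$ and $\|f\|_{A_n}$ in the same way.

\begin{lemma}[A single product]\label{lem:product}
If $f_1,f_2,f_3$ are real-valued linear forms, then
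\[
|\Lambda(f_1\otimes f_2\otimes f_3)|
\le\kappa_+\|f_1\|_U\|f_2\|_W\|f_3\|_{A_n}\,.
\]
If they are complex-valued and real-linear, then
\[
\bigl|\Lambda\bigl(\RePart(f_1\otimes f_2\otimes f_3)\bigr)\bigr|
\le\sqrt2\,\kappa_+\|f_1\|_U\|f_2\|_W\|f_3\|_{A_n}\,.
\]
\end{lemma}

\begin{proof}
In the real case, put $x:=\sum_if_1(u_i)u_i$ and $y:=\sum_lf_2(w_l)w_l$. The
value of $\Lambda$ is $f_3(xy)$, and $|xy|\le\kappa_+\|f_1\|_U\|f_2\|_W$.

In the complex case, let $g_1,g_2$ be independent uniform fourth roots of unity
and put $g_3:=(g_1g_2)^{-1}$. Expanding the real parts shows that
\[
\RePart(z_1z_2z_3)
=4\,\E\bigl[\RePart(g_1z_1)\RePart(g_2z_2)\RePart(g_3z_3)\bigr]\,,\qquad
\E\bigl(\RePart(g_iz)\bigr)^2=\frac{|z|^2}2\,.
\]
Apply the real case to the forms $\RePart(g_if_i)$. Then use Cauchy--Schwarz to
separate the third factor and independence to separate the first two. The
resulting constant is $4\cdot2^{-3/2}=\sqrt2$.
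\end{proof}

\begin{theorem}[Mean-square bound]\label{thm:energy}
For $n\ge2$ and all nonzero subspaces $U,W\subseteq A_n$ as above,
\[
\sum_{i,l}|u_iw_l|^2\le\kappa_+\sqrt{rsN}
\left(\sqrt{\log\frac N{\min\{r,s\}}}+19\right)\,.
\]
\end{theorem}

\begin{proof}
Put $\Psi:=\Psi_{n-1}$. By \eqref{eq:cyclic} and \eqref{eq:real-form},
$\tau=\psi_0+\psi_1+\psi_2+\psi_3$, where
\[
\begin{aligned}
\psi_0(x,y,z)&:=\tau(x,y,z)-\tau(x^\circ,y^\circ,z^\circ)\,,&
\psi_1(x,y,z)&:=\RePart\Psi(\hat x,\hat y,\hat z)\,,\\
\psi_2(x,y,z)&:=\RePart\Psi(\hat y,\hat z,\hat x)\,,&
\psi_3(x,y,z)&:=\RePart\Psi(\hat z,\hat x,\hat y)\,.
\end{aligned}
\]
Define three vectors, indexed by $0\le j\le n-2$, by
\[
\rho_j:=\Bigl(\sum_i|\Pi_ju_i|^2\Bigr)^{1/2}\,,\qquad
\sigma_j:=\Bigl(\sum_l|\Pi_jw_l|^2\Bigr)^{1/2}\,,\qquad
\lambda_j:=2^{-(j+1)/2}\,.
\]
Level $j$ of $A_n$ has dimension $N\lambda_j^2$, so Bessel's inequality gives
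\begin{equation}\label{eq:profiles}
\|\rho\|_2\le\sqrt r\,,\qquad\|\sigma\|_2\le\sqrt s\,,\qquad
\rho_j,\sigma_j\le\sqrt N\lambda_j\,.
\end{equation}
Moreover, $\|\lambda\|_2\le1$ and $\|\lambda\|_1\le1+\sqrt2$. For
$v\in V_{n-1}^\C$, the form $z\mapsto v\cdot\hat z$ has squared
$\|\cdot\|_{A_n}$-norm equal to $2|v|^2$.

\emph{The two deleted coordinates.} Write
\[
\psi_0(x,y,z)=\tau(x-x^\circ,y,z)+\tau(x^\circ,y-y^\circ,z)
+\tau(x^\circ,y^\circ,z-z^\circ)\,.
\]
This is a sum of six forms. Each is a sum of distinct monomials
$\pm\langle x,e_p\rangle\langle y,e_q\rangle\langle z,e_{p\oplus q}\rangle$ in
which one of $p$, $q$, and $p\oplus q$ is fixed. The coordinate forms have
$\|\cdot\|_U$-norms at most $1$, with squares summing to $r$, and the analogous
statement holds for $W$. By Lemma~\ref{lem:product} and Cauchy--Schwarz, the
three cases contribute at most $\kappa_+\sqrt{Ns}$, $\kappa_+\sqrt{Nr}$, and
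$\kappa_+\sqrt{rs}$, respectively. Hence
\begin{equation}\label{eq:psi0}
|\Lambda(\psi_0)|\le6\kappa_+\sqrt{rsN}\,.
\end{equation}

\emph{The form $\psi_3$.} Apply Theorem~\ref{thm:random} with $m=n-1$ and
$t=\lambda$. Then $\psi_3=\E\RePart(f_1\otimes f_2\otimes f_3)$, where
\[
f_1(x):=b\cdot\hat x\,,\qquad f_2(y):=c\cdot\hat y\,,\qquad
f_3(z):=a\cdot\hat z\,.
\]
Here $\E\|f_1\|_U^2\le Mr$ and $\E\|f_2\|_W^2\le Ms$. By \eqref{eq:level-norms},
$\|f_3\|_{A_n}^2=N\|\lambda\|_1$ for every outcome. Lemma~\ref{lem:product},
Cauchy--Schwarz, and \eqref{eq:M-bound} give
\begin{equation}\label{eq:psi3}
|\Lambda(\psi_3)|\le\sqrt2\,\kappa_+M\sqrt{rsN\|\lambda\|_1}
\le3\kappa_+\sqrt{rsN}\,.
\end{equation}

\emph{The forms $\psi_1$ and $\psi_2$.} Apply Theorem~\ref{thm:random} again,
with $t_j=\rho_j+\epsilon$ for some $\epsilon>0$. By \eqref{eq:levels}, $\psi_1$
is the sum over $k$ of the forms $\E\RePart(f_1\otimes f_2\otimes f_3)$ with
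\[
f_1(x):=a\cdot\hat x\,,\qquad f_2(y):=b\cdot\Pi_k\hat y\,,\qquad
f_3(z):=c\cdot\Pi_k\hat z\,.
\]
These satisfy
\[
\E\|f_1\|_U^2=\sum_j\frac{\rho_j^2}{t_j}\le\|t\|_1\,,\qquad
\E\|f_2\|_W^2=M\sigma_k^2\,,\qquad
\|f_3\|_{A_n}^2=MN\lambda_k^2\,.
\]
As before, it follows that
$|\Lambda(\psi_1)|\le\sqrt2\,\kappa_+M\sqrt{N\|t\|_1}\,
\langle\lambda,\sigma\rangle$. Using \eqref{eq:M-bound} and letting
$\epsilon\to0$ gives the first of the inequalities
\begin{equation}\label{eq:psi12}
\begin{aligned}
|\Lambda(\psi_1)|&\le\kappa_+\sqrt N
\bigl(\|\rho\|_1+\tfrac12\|\rho\|_2\bigr)\langle\lambda,\sigma\rangle\,,\\
|\Lambda(\psi_2)|&\le\kappa_+\sqrt N
\bigl(\|\sigma\|_1+\tfrac12\|\sigma\|_2\bigr)\langle\lambda,\rho\rangle\,.
\end{aligned}
\end{equation}
The second follows in the same way with $t_j=\sigma_j+\epsilon$, pairing $a$ with
$\hat y$, $b$ with $\Pi_k\hat z$, and $c$ with $\Pi_k\hat x$.

\emph{Summing over levels.} Put $J:=\lceil\log(N/\min\{r,s\})\rceil$, and let
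$\chi$ be the indicator vector of the indices $j<J$. By \eqref{eq:profiles}, the
sums of $\rho_j$ and of $\sigma_j$ over $j\ge J$ are each at most
\[
(1+\sqrt2)\sqrt{N2^{-J}}\le(1+\sqrt2)\sqrt{\min\{r,s\}}\,.
\]
Thus $\|\rho\|_1+\frac12\|\rho\|_2\le\langle\chi,\rho\rangle+3\sqrt r$, and
likewise for $\sigma$ with $s$ in place of $r$. The right-hand sides of
\eqref{eq:psi12} therefore sum to at most
\[
\kappa_+\sqrt N\Bigl(
\rho^{\mathsf T}(\chi\lambda^{\mathsf T}+\lambda\chi^{\mathsf T})\sigma
+6\sqrt{rs}\Bigr)\,.
\]
The symmetric matrix in this expression has operator norm
\[
\|\chi\|_2\|\lambda\|_2+\langle\chi,\lambda\rangle\le\sqrt J+1+\sqrt2\,.
\]
Adding \eqref{eq:psi0} and \eqref{eq:psi3} yields
$\Lambda(\tau)\le\kappa_+\sqrt{rsN}\,(\sqrt J+18)$. Removing the ceiling from $J$
changes its square root by at most $1$, which proves the theorem.
\end{proof}

\begin{corollary}[Size of a normed pair]\label{cor:upper}
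If $n\ge2$ and $\kappa_->0$, then
\[
rs\le\frac{\kappa_+^2}{\kappa_-^4}\,N
\left(\sqrt{\log\frac N{\min\{r,s\}}}+19\right)^2\,.
\]
For a normed pair, the factor $\kappa_+^2/\kappa_-^4$ equals $1$.
\end{corollary}

\begin{proof}
The sum in Theorem~\ref{thm:energy} is at least $\kappa_-^2rs$.
\end{proof}

\section{Construction of normed pairs}
\label{sec:constructions}

Following \cite{Moreno04}, call $x\in V_m$ \emph{normed} if $|xy|=|x||y|$ for
every $y\in A_m$. The next lemma is implicit in \cite[Section~3]{Moreno04}, and a
direct proof is included for completeness.

\begin{lemma}[Normed elements]\label{lem:normed}
If $x\in V_m$ is normed and $\gamma\in\R$, then $(x,\gamma)$ and $(0,x)$ are
normed elements of $V_{m+1}$.
\end{lemma}

\begin{proof}
Conjugation gives $|yx|=|x\bar y|=|x||y|$ for every $y$. The assertion about
$(0,x)$ follows from $(0,x)(c,d)=(-\bar dx,x\bar c)$. For the other assertion,
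\[
(x,\gamma)(c,d)=(xc-\gamma\bar d,\;dx+\gamma\bar c)\,.
\]
By \eqref{eq:adjoint}, both $\langle xc,\bar d\rangle$ and
$\langle dx,\bar c\rangle$ equal $\langle x,\bar d\,\bar c\rangle$. The cross
terms in the squared norm cancel, leaving $(|x|^2+\gamma^2)(|c|^2+|d|^2)$.
\end{proof}

By induction, every element of the $m$-dimensional space
\[
H_m:=\operatorname{span}\{e_{2^k}:0\le k<m\}\subseteq V_m
\]
is normed. In what follows, integers in $[0,2^{n-m})$ are identified with vectors
in $\F_2^{n-m}$ through their binary digits.

\begin{proposition}[Pairs from packings]\label{prop:packing}
Let $1\le m\le n$, and let $P,Q\subseteq\F_2^{n-m}$ be such that the sums
$p\oplus q$, with $(p,q)\in P\times Q$, are distinct. Then $A_n$ contains a
normed pair of dimensions $(m|P|,\,2^m|Q|)$.
\end{proposition}

\begin{proof}
Put
\[
U_p:=\operatorname{span}\{e_{2^k+2^mp}:0\le k<m\}\,,\qquad
W_q:=\operatorname{span}\{e_{i+2^mq}:0\le i<2^m\}\,.
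\]
The space $U_p$ is obtained from $H_m$ by successively applying
$x\mapsto(x,0)$ or $x\mapsto(0,x)$, according to the digits of $p$. Its elements
are therefore normed by Lemma~\ref{lem:normed}. Moreover,
$U_pW_q\subseteq W_{p\oplus q}$. If $x=\sum_{p\in P}x_p$ and
$y=\sum_{q\in Q}y_q$, with $x_p\in U_p$ and $y_q\in W_q$, then the products
$x_py_q$ are pairwise orthogonal. Hence
$|xy|^2=\sum_{p,q}|x_p|^2|y_q|^2=|x|^2|y|^2$.
\end{proof}

Dimensions that are not powers of two require nearly perfect packings. These are
supplied by a theorem of Kabatyanskii and Panchenko \cite{KP88}: for every
$\epsilon>0$ and all sufficiently large $k$, there is a code in $\F_2^k$ of
minimum distance at least $3$ with at least $(1-\epsilon)2^k/(k+1)$ words.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The upper bound.} Let $r:=r_n(s)$. If $r\le N/s$, then
\eqref{eq:main-upper} is immediate. Otherwise $\min\{r,s\}\ge N/s$, because
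$s\ge\sqrt N$, and Corollary~\ref{cor:upper} gives \eqref{eq:main-upper}.

\emph{Powers of two.} If $s=2^m$, Proposition~\ref{prop:packing} with
$P=\F_2^{n-m}$ and $Q=\{0\}$ gives $r_n(s)\ge(N/s)\log s$.

\emph{The case $N/s\to\infty$.} Fix $0<\epsilon<1$. Choose $K$ such that
$2^{-K}\le\epsilon$ and the codes above exist for all $k\ge2^K-1$. For large $n$,
there is an integer $h\ge0$ such that
\[
k+1:=\left\lfloor\frac{(1-\epsilon)N}{2^hs}\right\rfloor\in[2^K,2^{K+1})\,.
\]
Put $m:=n-k-h$. Since $2^h\le N/s$, one has $m\ge\log s-2^{K+1}$, which is
positive for large $n$. In $\F_2^k\times\F_2^h$, let $P$ be the product of the
Hamming ball of radius $1$ about $0$ with $\F_2^h$, and let $Q$ be the product of
the code with $\{0\}$. The sums $p\oplus q$ are distinct, and
\[
2^m|Q|\ge\frac{(1-\epsilon)N}{2^h(k+1)}\ge s\,,\qquad
m|P|=m(k+1)2^h\ge(1-\epsilon)^2\,\frac{mN}s\,.
\]
The normed property passes to subspaces, and $\epsilon$ is arbitrary. This proves
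\eqref{eq:main-asymptotic}.

\emph{Equal dimensions.} If a normed pair has dimensions $(r,r)$ with
$r\ge\sqrt N$, then Corollary~\ref{cor:upper} gives
$r\le\sqrt N(\sqrt{n/2}+19)$. Conversely, put
$s:=\lfloor(1-\epsilon)\sqrt{nN/2}\rfloor$. For large $n$,
\eqref{eq:main-asymptotic} gives $r_n(s)\ge(1-o(1))nN/(2s)\ge s$.
\end{proof}

\section{Distortion on larger subspaces}
\label{sec:distortion}

Both halves of Theorem~\ref{thm:distortion} are proved by stopping the recursion
early. Fix $1\le m\le n-1$ and put $D:=2^{n-1-m}$. Let $A_n^{<m}$ be the span of
the basis vectors of levels less than $m$. It has codimension $2D$ in $A_n$.
Starting from $\hat x$ and iterating $X\mapsto(X_+,X_-)$ gives a real-linear,
level-preserving isometry
\[
x\longmapsto\bigl(x^{(1)},\ldots,x^{(D)}\bigr)
\]
from $A_n^{<m}$ onto $(V_m^\C)^D$. The coordinates $\gamma$ met along the way
have levels at least $m$ and therefore vanish. By \eqref{eq:two-call} and
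\eqref{eq:real-form},
\begin{equation}\label{eq:stopped}
\tau(x,y,z)=\sqrt D\,\RePart\sum_{\nu=1}^D
\varphi_m\bigl(x^{(\nu)},y^{(\nu)},z^{(\nu)}\bigr)
\qquad(x,y,z\in A_n^{<m})\,.
\end{equation}

\subsection{The lower bound}

\begin{proposition}[Unavoidable distortion]\label{prop:distortion-lower}
For $1\le r\le s\le N$,
\[
\Delta_n(r,s)^2\ge\frac{rs}{16N(\log(N/r)+3)}\,.
\]
\end{proposition}

\begin{proof}
For $r<8$, the right-hand side is less than $1$. Otherwise choose $m$ so that
$r/8<2D\le r/4$. Then $2\le m\le n-1$ and $m<\log(N/r)+3$.

\emph{Counting ranks.} Iterating $X\mapsto(X_+,\gamma_X,X_-)$ to the end gives
unitary coordinates on $V_m^\C$. By \eqref{eq:dot}, the pairing consists of
$2^m-1$ monomials in these coordinates. Hence $\omega_m$ has at most $2^m$
monomials, $\Psi_m$ has at most $m2^m$ by \eqref{eq:Psi}, and $\varphi_m$ has at
most $3m2^m$. The sum in \eqref{eq:stopped} thus has at most $3mN/2$ monomials.

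The coordinate vectors of $(V_m^\C)^D$ and their multiples by $\iota$ correspond
to a real orthonormal basis $\mathcal Z$ of $A_n^{<m}$. Each monomial contributes
to $\tau(\cdot,\cdot,z)$ for two elements $z\in\mathcal Z$, and each contribution
is a real bilinear form of rank at most $2$. The ranks of the forms
$\tau(\cdot,\cdot,z)$ on $A_n^{<m}$ therefore sum to at most $6mN$.

\emph{Comparing norms.} Let $U,W$ have dimensions $(r,s)$, and let $U',W'$ be
their intersections with $A_n^{<m}$. Then $\dim U'\ge3r/4$ and $\dim W'\ge3s/4$.
For orthonormal bases $(u_i)$ and $(w_l)$ of these intersections, put
\[
\Sigma:=\sum_{i,l}\sum_{z\in\mathcal Z}\tau(u_i,w_l,z)^2\,.
\]
On $U'\times W'$, each form $\tau(\cdot,\cdot,z)$ has operator norm at most
$\kappa_+$, so its squared Frobenius norm is at most $\kappa_+^2$ times its rank.
Thus $\Sigma\le6mN\kappa_+^2$.

For each $l$, the elements $x\in U'$ with $xw_l\in A_n^{<m}$ form a subspace of
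dimension at least $3r/4-2D\ge r/2$. Computing the sum over $i$ in an orthonormal
basis adapted to this subspace gives $\Sigma\ge(3s/4)(r/2)\kappa_-^2$. The two
estimates imply $\kappa_+^2/\kappa_-^2\ge rs/(16mN)$.
\end{proof}

\subsection{The upper bound}

The construction uses random subspaces whose vectors are spread over the $D$
components, as in Kashin's theorem \cite{Kashin77}. The only probabilistic input
is the following estimate \cite[Theorem~II.13]{DS01}. For a $k\times d$ matrix
$G$ with independent standard Gaussian entries and $t>0$, each of the
inequalities
\begin{equation}\label{eq:gaussian}
\max_{|v|=1}|Gv|\le\sqrt k+\sqrt d+t\,,\qquad
\min_{|v|=1}|Gv|\ge\sqrt k-\sqrt d-t
\end{equation}
fails with probability at most $e^{-t^2/2}$.

\begin{proposition}[Random pairs]\label{prop:distortion-upper}
Let $1\le r\le s\le2^{-1010}N$. There are subspaces of $A_n$ of dimensions
$(r,s)$ with
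\[
\kappa_-^2\ge\frac1{512}\,,\qquad
\kappa_+^2\le360\left(2+\frac{1600\,rs}{N\log(N/r)}\right)\,.
\]
\end{proposition}

\begin{proof}
\emph{Choice of level.} Let $L$ be the largest integer in $[1,n-2]$ satisfying
$100r\le2^{n-2-L}L$. The integer $\lfloor\log(N/r)\rfloor-9$ qualifies, so
$L\ge1000$ and $L\ge\frac12\log(N/r)$. Put $m:=L+1$ and $B:=2^L$. Then
\[
D=2^{n-2-L}\,,\qquad DB=N/4\,,\qquad r\le DL/100\,,\qquad s\le DB/100\,.
\]
If $L=n-2$, then $D=1$ and $s\le B$. Otherwise, maximality of $L$ gives
$D<200r/L$. In both cases,
\begin{equation}\label{eq:parameters}
D\le s\,,\qquad\frac sB\le1+\frac{1600\,rs}{N\log(N/r)}\,.
\end{equation}

\emph{A diagonal model.} Let $\mathcal X\subset H_m$ be the real span of
$e_2,e_4,\ldots,e_{2^{m-1}}$, and let $\mathcal Y\subset V_m$ be the real span of
the basis vectors of odd index. Their dimensions are $L$ and $B$. These spaces
are orthogonal and the elements of $\mathcal X$ are normed, so
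$|X\times Y|=|X||Y|$ for $X\in\mathcal X$ and $Y\in\mathcal Y$.

Regard $\mathcal X^D$ and $\mathcal Y^D$ as subspaces of $A_n^{<m}$. An element
$x\in\mathcal X^D$ involves only even indices in $A_n$, and an element
$y\in\mathcal Y^D$ involves only odd indices. Hence $xy$ has level $0$, and
\eqref{eq:stopped} gives
\begin{equation}\label{eq:diagonal}
|xy|^2=D\sum_{\nu=1}^D|x^{(\nu)}|^2\,|y^{(\nu)}|^2\,.
\end{equation}

\emph{Random subspaces.} Let $G\colon\R^r\to\mathcal X^D$ and
$G'\colon\R^s\to\mathcal Y^D$ be standard Gaussian matrices. For a set $I$ of
indices $\nu$, let $G_I$ consist of the corresponding blocks of rows. Apply
\eqref{eq:gaussian} with $t=\sqrt{DL}/10$. Except with probability
$(2^D+1)e^{-DL/200}<0.03$, all $v$ and all $I$ with $|I|\ge D/4$ satisfy
\[
|Gv|\le1.2\sqrt{DL}\,|v|\,,\qquad|G_Iv|\ge0.3\sqrt{DL}\,|v|\,.
\]
The same holds for $G'$ with $B$ in place of $L$. Taking $t=3\sqrt s$ also shows
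that every single block of $G'$ has norm at most $\sqrt B+4\sqrt s$, except with
probability $De^{-9s/2}<0.02$. Fix matrices with all these properties. They are
injective; let $U$ and $W$ be their images.

For a unit vector $x\in U$, every $I$ with $|I|\ge D/4$ satisfies
$\sum_{\nu\in I}|x^{(\nu)}|^2\ge1/16$. Thus fewer than $D/4$ indices have
$|x^{(\nu)}|^2<1/(16D)$. The same is true for a unit vector $y\in W$. At least
$D/2$ terms of the sum in \eqref{eq:diagonal} are consequently at least
$1/(16D)^2$, which gives $|xy|^2\ge1/512$. In the other direction,
\[
|xy|^2\le D\max_\nu|y^{(\nu)}|^2
\le\frac{(\sqrt B+4\sqrt s)^2}{0.09B}\le360\Bigl(1+\frac sB\Bigr)\,.
\]
Substituting \eqref{eq:parameters} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distortion}]
Take $c_0:=2^{-1010}$; no attempt has been made to optimize this constant. The
lower bound follows from Proposition~\ref{prop:distortion-lower} and
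$\Delta_n(r,s)\ge1$. The upper bound follows from
Proposition~\ref{prop:distortion-upper}.
\end{proof}

\begin{remark}[Relative error]
The factor $|x||y|/|xy|$ converts a normwise rounding error into a relative
error, and it is unbounded on $A_n$ for $n\ge4$ \cite[Section~5.5]{Lemley26}.
Proposition~\ref{prop:distortion-upper} shows that it stays below $23$ on a pair
of subspaces of dimension proportional to $N$.
\end{remark}

\section{Outlook and future work}
\label{sec:outlook}

Theorem~\ref{thm:main} does not give the leading constant when $s/N$ tends to a
positive limit that is not a power of two. It also leaves room for improvement in
the second-order term of \eqref{eq:main-upper}.

A different problem arises if the two subspaces are required to coincide. The
theorem then gives $\dim U\le(1+o(1))\sqrt{\frac12N\log N}$. For a lower bound,
take the span of the basis vectors indexed by the pairs $(u,u^3)$, with
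$u\in\F_{2^{\lfloor n/2\rfloor}}^\times$, read as binary strings. Distinct
two-element subsets of these indices have distinct sums, so Lagrange's identity
shows that the span forms a normed pair with itself. Its dimension is
$2^{\lfloor n/2\rfloor}-1$. Whether the factor $\sqrt{\log N}$ can be attained by
a single subspace is left open.

Finally, the upper bounds depend on positivity of the norm. Over $\C$ and over
finite fields, one may instead ask for subspaces on which the quadratic form is
nondegenerate and multiplicative. The subquadratic formulas of
\cite{Hrubes24,RingCSP26} raise the possibility that such pairs are larger than
the real ones by a power of $N$.

\section{Statements and disclosures}

This paper was written by an AI language model. Its proofs do not depend on
computer calculations.

\end{document}
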